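# Reservations and Redistribution in Homogeneous Bike-Sharing Systems: An Exact Limit for All Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bike station is problematic when it is empty or full. Operators prevent this by directing users and by moving bikes with trucks. For a homogeneous system with stations of capacity $K$, Fricker and Gast analyzed one rule of each kind. We determine the best that any combination can do. Each pickup and each return lists a few stations, drawn independently and uniformly, and the operator chooses among them. As the number of stations grows, we compute the least long-run rate of truck moves that keeps every station non-problematic, when the demand is known in advance and the fleet size is optimal. This rate bounds every policy from below, and it is the maximum of an explicit function of two variables. Per trip, it is $1/(K-1)$ without choice and is asymptotic to $2^{1-K}$ with two choices for returns. With two choices at both ends of every trip, it is $1/8$ for $K=3$ and zero for every $K\ge4$. In this last case, with high probability no truck is needed over any fixed horizon. If requests are known only $w$ time units ahead, the optimal rate in this case is positive, and it decays as $e^{-\Theta(w)}$ for fixed $K$.

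## 1. Introduction

A bike-sharing system is reliable when users find a bike at departure and a free dock on arrival. Even when the demand is balanced on average, its fluctuations empty some stations and fill others. An operator can respond by building larger stations, by asking users to be flexible, or by running trucks.

Fricker and Gast [1] quantified these remedies in a homogeneous system with many stations of capacity $K$. Without control, the proportion of empty or full stations is at best $2/(K+1)$. Returning each bike to the less loaded of two random stations brings it below $4\sqrt K\,2^{-K/2}$, for suitable fleet sizes. Their truck rule brings it to zero with $1/(K-1)$ moves per trip. They also state, without proof, that combining the two rules lowers this *redistribution rate* to about $\sqrt K\,2^{-K/2}$. Later papers treat clusters of stations [2], choice guided by smartphones [3], and reservations in car sharing [4]. These works analyze prescribed rules. They leave open the optimum over all policies when the operator can plan ahead.

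Advance knowledge is known to matter in related problems. When $N$ balls are placed in $N$ bins with two choices each, the best maximum load is of order $\log\log N$ online and is bounded offline [5]. The offline thresholds were found in [6, 7]. The result closest to ours is Lelarge's variational formula for the largest allocation in a random hypergraph [8]. In these static problems, the constraint at a bin concerns only its total load. A bike station must respect two bounds at every instant, so the order of its requests matters. Future information in a single queue is studied in [9], and flexibility on both sides of a static market in [10].

**Contributions** – We keep the homogeneous demand and the instantaneous truck moves of [1]. We allow choices at both ends of a trip, among independent uniform stations, and we let the number of stations tend to infinity.

Our first result is an exact formula for the optimal redistribution rate when the demand is known in advance and the fleet size is optimal (Theorem 1). It covers all bounded distributions of the numbers of choices. Without choice it equals $1/(K-1)$, so the rate of [1] cannot be improved even by knowing the future. With two choices for returns it is asymptotic to $2^{1-K}$.

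With two choices at both ends of every trip, the rate vanishes at a finite capacity. For mixtures of three-dock and four-dock stations, it is zero exactly when the mean capacity is at least $12-6\sqrt2\approx3.51$. With $K\ge4$ docks everywhere and stations half full on average, we show that with high probability a known demand can be served over any fixed horizon with no move and no problematic station (Theorem 2).

We then suppose that each pickup and return is announced only $w$ time units ahead. For two choices at both ends and fixed $K\ge4$, the optimal rate lies between $\exp(-21(w+1)2^{K/2})$ and $Ce^{-w/C}$ for $w\ge1$, where $C$ depends on $K$ (Theorem 3).

The proof of Theorem 1 combines the lattice structure of minimum cuts [11] with interpolation on sparse random graphs [12]. Letting the interpolation follow a maximizer is an idea from the adaptive and Hamilton–Jacobi methods [13, 14]. Concentration under small perturbations is used for ferromagnets in [15]. The lower bound in Theorem 3 adapts the layered induction of [5].

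**Organization of the Paper** – Section 2 describes the model and relates it to minimum cuts. Section 3 proves the formula and evaluates it. Section 4 gives a setting in which no truck is needed. Section 5 treats finite notice, and Section 6 summarizes the results.

## 2. System Model and Flow Analysis

### 2.1 Main Notation List

| Symbol | Meaning |
|---|---|
| $N$ | Number of stations |
| $s_N$ | Number of bikes per station |
| $K_i$, $c_i$ | Capacity of station $i$, and $c_i=K_i-2$ |
| $\bar K$, $\bar c$ | Limits of their averages |
| $1/\mu$ | Mean trip time |
| $f$, $g$ | Generating polynomials of the number of options of a return and of a pickup |
| $M(T)$ | Least number of truck moves on $[0,T]$ |

Limits are taken as $N\to\infty$ with the other parameters fixed. We write *w.h.p.* for "with probability tending to one". A random quantity is $o(N)$ if its ratio to $N$ tends to zero in probability.

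### 2.2 Homogeneous Model with Choices

Pickups form a Poisson process of rate $N$ on $\mathbb R$. Thus the arrival rate $\lambda$ of [1] is $1$, and a rate per station is also a rate per trip. Each pickup is followed by a return. Trip times are i.i.d. and positive, with finite mean $1/\mu$. Pickups and returns are both called *requests*.

Each request lists between $1$ and $d$ stations, called its *options*. The number of options has generating polynomial $f$ for returns and $g$ for pickups. Options are drawn uniformly with replacement. The lists are independent of each other and of the request times. The basic model of [1] has $f(x)=g(x)=x$, and its two-choice model has $f(x)=x^2$ and $g(x)=x$.

Station $i$ has $K_i\ge3$ docks and must always hold between $1$ and $K_i-1$ bikes. Its *level* is its number of bikes minus one, and must therefore stay in $[0,c_i]$. The capacities are bounded, and the proportion of stations with $c_i=c$ tends to $p_c$.

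The fleet has a deterministic number $s_NN$ of bikes, and every request must be served. The total level $Q(t)$ thus does not depend on the operator. Uniformly on bounded intervals,
$$Q(t)=(s_N-1-1/\mu)N+o(N).$$

### 2.3 Performance Metric

A *move* instantly carries one bike from any station to any other. A *plan* on $[0,T]$ consists of an initial placement of the parked bikes, an assignment of each request to one of its options, and a set of moves, such that all levels stay within their bounds. Moves may coincide with a request, with the bounds checked afterwards. This is harmless: if the request alone would cross a bound, one can make the correcting move first.

Let $M(T)$ be the least number of moves in a plan, with $M(T)=\infty$ if there is no plan. Every policy makes at least $M(T)$ moves. When a plan exists, one move per request is enough.

A *fractional plan* may use real levels, split a request among its options, and move real amounts. A move can always be postponed to the next request, and we take optimal plans to have this form. Plans are then flows in a finite network with integer data, in which one hub at each request time carries the moves. By the integrality of minimum-cost flows [16], a fractional plan with the same fleet cannot beat $M(T)$.

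### 2.4 Periodic Demand and Cuts

The *periodic demand* lives on a time circle of length $B$. Its returns and pickups are independent Poisson processes of rate $N$, with lists as above.

**Lemma 1.** *Divide $[0,B)$ into finitely many fixed slots. The true demand on $[0,B)$ and the periodic demand can be coupled as follows. After deleting an expected number $o(N)$ of requests, the remaining ones correspond one to one, with the same types, lists and slots, and the same order at each station.*

*Proof.* The true returns also form a Poisson process of rate $N$. Match the $k$-th pickups of the two demands and give them the same list. Do the same for returns. On average $O(\sqrt N)$ requests are unmatched, and w.h.p. all matched times differ by at most $N^{-1/3}$. Delete the unmatched requests. Also delete each pair whose periodic request is within $2N^{-1/3}$ of a slot boundary or of another request with a common option. There are $O(N^{2/3})$ such pairs on average. If the bound on times fails, delete everything. ∎

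A *cut* $A=(A_i)$ gives each station a finite union of arcs $[u,v)$ of the circle. We view it as a set of points $(i,t)$. Let $\#A_i$ be the number of maximal arcs, counted as zero if $A_i$ is empty or the whole circle. Define
$$H(A)=\#\{\text{returns with all options in }A\}+\#\{\text{pickups with no option in }A\}-\sum_ic_i\,\#A_i ,$$
where membership is tested at the time of the request. Let $V=\max_AH(A)$. It depends only on the types, the lists and the cyclic order at each station.

To interpret $V$, form a network with a node $(i,t)$ for each request that lists $i$ at time $t$. Join consecutive nodes of $i$ cyclically by arcs of capacity $c_i$. Each return can send one unit to its options, and each pickup can receive one unit from its options. With $R$ returns and $P$ pickups, the max-flow min-cut theorem shows that the maximum flow is
$$F=R+P-V. \tag{1}$$

Call $(i,t)$ *high* if it belongs to some maximizer of $H$, and *low* if it lies outside some maximizer. A point may be both. Let $\alpha_t$ and $\beta_t$ be the proportions of high and low stations at time $t$.

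**Lemma 2.**

*(a) Adding a return raises $V$ by one if all its options are high, and leaves $V$ unchanged otherwise.*

*(b) Adding several one-option returns raises $V$ by at least the number of them placed at high points.*

*(c) After a one-option return is added, every high point is still high.*

*The same statements hold for pickups and low points.*

*Proof.* Term by term, $H(A\cup A')+H(A\cap A')\ge H(A)+H(A')$. Hence a union of maximizers is a maximizer, and any finite set of high points lies in one maximizer. Since $H$ is integer-valued, this gives (a) and (b).

For (c), let $A$ be an old maximizer and $A'$ a new one. Since $H(A\cap A')\le H(A)$, we have $H(A\cup A')\ge H(A')$. Moreover $A\cup A'$ contains the new return if $A'$ does, so it is a new maximizer. Taking complements exchanges the roles of pickups and returns. ∎

The throughput of an $M/M/1/c$ queue with arrival rate $a$ and service rate $b$ is
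$$\tau_c(a,b)=ab\,\frac{a^c-b^c}{a^{c+1}-b^{c+1}},$$
extended by continuity. It is nondecreasing in $c$. We write $\tau=\sum_cp_c\tau_c$.

**Lemma 3.** *Suppose that all requests have one option, and that returns and pickups have rates $aN$ and $bN$. Uniformly for $a,b\in[0,d]$,*
$$\Big|\frac{\mathbb EV}{NB}-\big(a+b-\tau(a,b)\big)\Big|\le\frac{\bar c}B+o(1).$$

*Proof.* The network splits by station. At station $i$, run a stationary queue of capacity $c_i$ on $[0,B)$, refusing only the requests that would cross a bound. The number $G$ of accepted returns has mean $B\tau_{c_i}(a,b)$. Discarding the bikes present at the start or at the end leaves a flow of value at least $G-c_i$.

Conversely, take as a cut the times at which the next refused request is a return, with endpoints shifted slightly to the right. It contains all refused returns and no refused pickup. Each of its intervals ends with a full queue, and each but the first starts with an empty queue. Its capacity counts the returns outside it, the pickups inside it, and at most $c_i$ per interval, so it is at most $G+c_i$. Summing over stations and using (1) proves the lemma. ∎

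We use two standard facts about a Poisson process of finite intensity $\nu$ [17, Chapters 18 and 19]. Suppose that adding a point $z$ changes a functional $G$ by a bounded amount $D_zG$. Then $\operatorname{Var}G\le\mathbb E\int(D_zG)^2\,d\nu$, and the derivative of $\mathbb EG$ in the direction of a finite intensity $\nu'$ is $\mathbb E\int D_zG\,d\nu'$. In particular, $\operatorname{Var}V=O(N)$.

## 3. Optimal Redistribution Rate over All Policies

### 3.1 The Variational Formula

Define
$$\Phi(x,y)=f(x)+(1-x)f'(x)+g(y)+(1-y)g'(y)-1-\tau\big(f'(x),g'(y)\big),$$
$$\gamma^*=\max_{0\le x,y\le1}\Phi(x,y).$$
The next theorem identifies $\gamma^*$ as the optimal long-run number of moves per trip.

**Theorem 1.** *In the model of Section 2, the following hold.*

*(i) For every fleet size and every $T>0$, we have $M(T)\ge(\gamma^*T-2\bar c)N-o(N)$.*

*(ii) There is a deterministic sequence $s_N$ such that, for every $T>0$, $M(T)$ is finite w.h.p. and*
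$$\mathbb E\big[M(T);\,M(T)<\infty\big]\le\gamma^*TN+o(N).$$
*If $f=g$, every sequence $s_N\to\bar K/2+1/\mu$ has this property.*

*Proof.* **Step 1: interpolation.** We first prove that the periodic demand satisfies
$$\Big|\frac{\mathbb EV}{NB}-1-\gamma^*\Big|\le\frac{\bar c}B+o(1). \tag{2}$$
Let $\varphi(\theta,a,b)=\mathbb EV/(NB)$ for the following demand. Ordinary requests of each type have rate $\theta N$, and extra one-option returns and pickups have rates $aN$ and $bN$. Write $\alpha=\alpha_0$ and $\beta=\beta_0$. By Lemma 2(a) and rotation invariance,
$$\partial_\theta\varphi=\mathbb E[f(\alpha)+g(\beta)],\qquad\partial_a\varphi=\mathbb E\alpha,\qquad\partial_b\varphi=\mathbb E\beta .$$
For $\theta,x,y\in[0,1]$, put
$$\psi(\theta,x,y)=\varphi\big(\theta,(1-\theta)f'(x),(1-\theta)g'(y)\big)+(1-\theta)\big[f(x)-xf'(x)+g(y)-yg'(y)\big].$$
Differentiation gives
$$\partial_\theta\psi=\mathbb E\big[f(\alpha)-f(x)-f'(x)(\alpha-x)\big]+\mathbb E\big[g(\beta)-g(y)-g'(y)(\beta-y)\big], \tag{3}$$
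$$\partial_x\psi=(1-\theta)f''(x)\,(\mathbb E\alpha-x). \tag{4}$$

Let $\Psi(\theta)=\max_{x,y}\psi(\theta,x,y)$. Then $\Psi(1)$ is the quantity $\mathbb EV/(NB)$ in (2). By Lemma 3, $\Psi(0)$ is within $\bar c/B+o(1)$ of $1+\gamma^*$. The function $\Psi$ is Lipschitz, and for almost every $\theta$ its derivative is (3) evaluated at a maximizer. This derivative lies in $[0,2d]$. By dominated convergence, it suffices to show that (3) tends to zero at the maximizers, for each fixed $\theta<1$.

We treat the first term, as the second is symmetric. It vanishes if $f$ is linear. Otherwise $f''>0$ on $(0,1]$, and the term is at most $d\,\mathbb E|\alpha-x|$.

**Step 2: concentration at a maximizer.** By (4), a maximizer satisfies $\mathbb E\alpha\ge x$; this is trivial if $x=0$. Let $a=(1-\theta)f'(x)$. Let $h(a')$ be the value of $\mathbb E\alpha$ when $a$ is replaced by $a'$ and the other rates are kept. By Lemma 2(c), $h$ is nondecreasing.

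Fix $0<\eta<\min(1,B)$ and set $\delta=\eta(1-\theta)(f'(\eta)-f'(0))>0$. We claim that
$$h(a+\delta)\le x+2\eta. \tag{5}$$
This is clear if $x+\eta>1$. Otherwise, integrate (4) from $x$ to $x+\eta$. By maximality, the average of $h$ over $[a,(1-\theta)f'(x+\eta)]$ is at most $x+\eta$. Since $f'$ is convex, this interval has length at least $\delta/\eta$. The average is therefore at least $(1-\eta)h(a+\delta)$, which gives (5).

Now add one-option returns at rate $\delta N$ on the arc $[0,\eta]$, and call the new value $V'$. By Lemma 2(b),
$$\delta N\int_0^\eta\alpha_u\,du\le\mathbb E[V'\mid\text{old requests}]-V .$$
The right side has standard deviation $O(\sqrt N)$. Its mean is at most $\delta\eta N\,h(a+\delta)$. Indeed, as the extra rate grows from $0$ to $\delta$, Lemma 2(c) bounds each $\mathbb E\alpha_u$ by its value with extra rate $\delta$ on the whole circle.

If no request lists $i$ during $[0,u]$, then adding a one-option return at $(i,0)$ or at $(i,u)$ gives the same network. So both points are high or neither is. Each station is listed at rate at most $2d$, hence $\mathbb E|\alpha_u-\alpha|\le2du$. Combining these estimates with (5),
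$$\mathbb E(\alpha-x)_+\le(2+2d)\eta+o(1),$$
uniformly over maximizers. Since $\mathbb E\alpha\ge x$, we have $\mathbb E|\alpha-x|\le2\,\mathbb E(\alpha-x)_+$. Letting $\eta\to0$ proves (2).

**Step 3: proof of (i).** Wrap the true demand on a circle of length $B=T$. Take a plan and a cut $A$, and follow the total level of the stations that are currently in $A$. It rises by one at each return whose options are all in $A$. It falls by at most one at each move and at each pickup with an option in $A$, and by at most $c_i$ when $i$ leaves $A$. Nothing else lowers it, and its net increase is at most $\sum_ic_i$. Hence
$$M(T)\ge V-P-\sum_ic_i .$$
Lemma 1, the estimate (2) and the variance bound give (i).

**Step 4: keeping the total level constant.** A maximum flow need not correspond to a fixed fleet. To repair this, divide the circle into $n$ slots of length $\varepsilon=B/n$, and put $C_N=\sum_ic_i$.

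A *relaxed plan* has periodic real levels in $[0,c_i]$ and may split requests. It may ignore any part of a request, at price $2$ per unit. At slot boundaries it may reset the levels freely, at price $1/2$ per unit of $\ell^1$ change. For $m\in[0,1]^n$, let $W(m)$ be the least price of a relaxed plan that starts each slot $k$ with total level $m_kC_N$. This is a convex function of $m$.

Suppose the levels are perturbed by $\Delta$ in $\ell^1$ during a slot. We can keep the same assignments, ignore whatever would cross a bound, and restore the levels at the next boundary. Each ignored unit reduces the perturbation by one unit, so the extra price is at most $2\Delta$. It follows that $W$ is $3C_N$-Lipschitz in each $m_k$, and changes by at most $2$ when a request is added or removed. The variance bound, applied on a finite net of values of $m$, gives
$$\min_m\mathbb EW(m)\le\mathbb E\min_mW(m)+o(N).$$

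To bound the right side, take an integral maximum flow. It is a periodic plan without moves that leaves $R+P-2F$ requests unserved. Call a request *crowded* if it shares an option with another request in its slot. There are $O(\varepsilon BN)$ crowded requests on average.

Ignore the crowded requests, and restore the levels of the flow at the end of the slot. Serve each other request as the flow does, or at any option if the flow does not serve it. In the latter case, compensate by a unit reset. Make it at the start of the slot if the request would cross a bound, and at the end otherwise. The price is at most $(R+P-2F)/2$ plus $3$ per crowded request. By (1) and (2),
$$\min_m\mathbb EW(m)\le\big(\gamma^*B+\bar c+O(\varepsilon B)\big)N+o(N). \tag{6}$$

By convexity and rotation invariance, this minimum is attained at a constant vector, whose entries we denote by $m_*$. If $f=g$, exchanging pickups with returns and replacing each level $Y_i$ by $c_i-Y_i$ shows that we may take $m_*=1/2$. By Lemma 1, the bound (6) at this vector also holds for the true demand.

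**Step 5: proof of (ii).** Let $Y$ be an optimal relaxed plan for the true demand at this vector, and let $\sigma=\sqrt\varepsilon$ be small. Choose the fleet so that
$$Q(t)=\big((1-\sigma)m_*+\sigma/2\big)C_N+o(N).$$
When $m_*=1/2$, this just means $s_N\to\bar K/2+1/\mu$. Define
$$X_i(t)=(1-\sigma)Y_i(t)+\sigma c_iu(t),$$
where $u(t)$ is chosen so that $\sum_iX_i(t)=Q(t)$. W.h.p. each slot contains at most $3\varepsilon N$ requests, so $|u(t)-1/2|\le3\sqrt\varepsilon+o(1)$. Thus $X$ is a fractional plan for this fleet.

We count its moves. At a request of which $Y$ ignores a part $z$, it moves at most $\sigma+z$. At a reset $\Delta Y$, it moves at most $\frac12\|\Delta Y\|_1+\frac12|\sum_i\Delta Y_i|$. All slots start with the same total level. Hence $|\sum_i\Delta Y_i|$ is at most the amount ignored in the previous slot, plus the difference between its numbers of returns and pickups, which is $o(N)$. So w.h.p.
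$$M(B)\le W+\sigma(R+P)+o(N).$$
Since $M(B)\le R+P$ whenever it is finite,
$$\mathbb E[M(B);\,M(B)<\infty]\le\big(\gamma^*B+\bar c+O(\sqrt\varepsilon B)\big)N+o(N).$$

A plan on $[0,B]$ restricts to plans on $\lfloor B/T\rfloor$ disjoint intervals of length $T$. By stationarity, the same bound divided by $\lfloor B/T\rfloor$ holds for $M(T)$. Letting $B\to\infty$ and $\varepsilon\to0$ slowly enough with $N$ proves (ii). ∎

### 3.2 Impact on the Performance

**Corollary 1.** *In (a), (b) and (d), all stations have capacity $K\ge3$.*

*(a) Without choice, $\gamma^*=1/(K-1)$.*

*(b) With two options for returns and one for pickups,*
$$\gamma^*=\max_{0\le x\le1}\Big[\frac1{1+2x+\dots+(2x)^{K-2}}-(1-x)^2\Big]\sim2^{1-K}\quad\text{as }K\to\infty .$$

*(c) Suppose that every request has two options. If all capacities are $3$ or $4$, then*
$$\gamma^*=\max\Big(0,\ \frac{(12-\bar K)^2}{72}-1\Big).$$
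*If all capacities are at least $4$, then $\gamma^*=0$.*

*(d) If every request has three options, then $\gamma^*=0$.*

*Proof.* For (a), $\Phi=1-\tau_c(1,1)=1/(c+1)$, where $c=K-2$.

For (b), put $\rho=2x$ and $\pi=(1+\rho+\dots+\rho^c)^{-1}$. The formula follows from $\tau_c(\rho,1)=1-\pi$. Taking $x=1$ gives $\gamma^*\ge1/(2^{c+1}-1)$. If $\rho\le1$ and $c\ge4$, then $\Phi=\rho^2(\rho^{c-1}\pi-1/4)\le0$. If $\rho\ge1$, then $\pi\le1/(c+1)$, so for large $c$ a positive value requires $x\ge3/4$. It then requires $(1-x)^2\le(2/3)^c$, which implies $\pi\sim2^{-c-1}$.

For (c), let $q=4-\bar K$ be the proportion of three-dock stations. Write $(x,y)=r(u,v)$ with $u^2+v^2=1$. Then
$$u+v-\tau_1(u,v)=G,\qquad u+v-\tau_2(u,v)=\frac1G,\qquad\text{where }G=\frac{(u+v)^2+1}{2(u+v)} .$$
Since $\tau$ is homogeneous of degree one, $\Phi=2r\Gamma-r^2-1$ with $\Gamma=qG+(1-q)/G$. The maximum over $r$ is $\Gamma^2-1$.

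The variable $G$ runs from $1$ on the axes to $3/(2\sqrt2)$ on the diagonal. By convexity, the largest value of $\Gamma$ is either $1$ or $(8+q)/(6\sqrt2)$. The corresponding points, $(0,1)$ and $x=y=(8+q)/12$, lie in the unit square. This proves the formula. Larger capacities can only decrease $\Phi$, and $\Phi(0,1)=0$.

For (d), it is likewise enough to treat $c=1$. With $z=uv$, we have $\Phi=3r^2(1-z^2)-2r^3(1-z)\sqrt{1+2z}-1$. Its maximum over $r\ge0$ is $-(2z^3+z^4)/(1+2z)\le0$. ∎

A zero rate requires every user to be flexible at both ends. If a positive fraction $f'(0)$ of returns have one option, then $\Phi(0,1)=f'(0)-\tau(f'(0),g'(1))>0$. The same holds for pickups.

## 4. Two Choices at Both Ends and No Trucks

In this section and the next, **every request has two options, all stations have the same capacity $K\ge4$, and $s_N\to K/2+1/\mu$**. We write $c=K-2$. Theorem 1 gives $M(T)=o(N)$. We now remove the remaining moves, using the fact that the threshold $12-6\sqrt2$ is strictly below $4$.

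**Lemma 4.** *On any fixed interval there is w.h.p. a fractional plan $Y^*$ with $o(N)$ moves, total level $cN/2+o(N)$, and all levels in $[1/6,\,c-1/6]$.*

*Proof.* Give capacity $3$ to the stations in one residue class modulo $3$, and capacity $4$ to the others. Since $11/3>12-6\sqrt2$, Theorem 1 gives a plan for these capacities with $o(N)$ moves and total level $5N/6+o(N)$. Average the plans for the three classes. The resulting levels lie in $[0,5/3]$. Add $c/2-5/6$ to each of them. ∎

**Lemma 5.** *Let $C_0=32e^5$, and fix a time interval of length $\ell\ge1$. W.h.p., every nonempty set of $k\le N/(C_0\ell^3)$ stations contains both options of fewer than $3k/2$ requests of this interval.*

*Proof.* W.h.p. there are $n\le3\ell N$ requests. Given $n$, and with $j=\lceil3k/2\rceil$, the probability of a bad set of size $k$ is at most
$$\binom Nk\binom nj\Big(\frac kN\Big)^{2j}\le\Big(\frac{8e^5\ell^3k}N\Big)^{k/2}.$$
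This is at most $2^{-k}$ and tends to zero for each fixed $k$. ∎

**Theorem 2.** *Suppose that every request has two options, that all stations have capacity $K\ge4$, and that $s_N\to K/2+1/\mu$. For every fixed $T$, w.h.p. $M(T)=0$.*

*Proof.* Represent each station by a path from a common start node to a common end node. The path has a node for each request that lists the station and for each move of $Y^*$ that involves it. Its arcs, called *level arcs*, have capacity $c$. Each return is a node of supply $1$, with uncapacitated arcs to its options. Each pickup is a node of supply $-1$, with uncapacitated arcs from its options. The start and end nodes have supplies $Q(0)$ and $-Q(T)$.

A plan without moves is an integral flow that meets these supplies. By Gale's theorem [16], it exists unless the supply of some node set $U$ exceeds the capacity of the arcs leaving $U$. Suppose that there is such a set.

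The plan $Y^*$ meets the supplies up to a total error $o(N)$, and has slack at least $1/6$ in both directions on every level arc. Hence only $o(N)$ level arcs join $U$ to its complement. In particular, $U$ does not separate the start node from the end node, since that would cut all $N$ paths.

Suppose that $U$ contains neither node, and let $I=o(N)$ be the number of level arcs leaving it. Then $U$ meets at most $I$ stations and contains more than $cI\ge2I$ returns. No uncapacitated arc leaves $U$, so these returns have both options in $U$. This contradicts Lemma 5. If $U$ contains both nodes, apply the same argument to the pickups in its complement. ∎

## 5. Influence of the Length of the Notice

A policy has *notice $w$* if its decisions at time $t$ depend only on the number of parked bikes, on the requests up to time $t+w$, and on independent randomness. It also chooses the initial placement. The case $w=0$ is the online setting of [1].

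**Theorem 3.** *Under the assumptions of Theorem 2, there is a constant $C=C(K)$ such that the following hold.*

*(i) For every $w\ge1$ there is a policy with notice $w$ that, for each fixed $T>0$, w.h.p. produces a plan on $[0,T]$ with at most $Ce^{-w/C}\,TN$ moves.*

*(ii) For every $w\ge0$ and $T\ge K(w+1)$, every policy with notice $w$ w.h.p. needs at least $\exp\big(-21(w+1)2^{K/2}\big)\,TN$ moves on $[0,T]$.*

### 5.1 Lower Bound

*Proof of Theorem 3(ii).* Put $u=w+1$, $n=\lfloor K/2\rfloor$ and $t_k=t_0+ku$. Define $q_0=e^{-4w}/3$ and $q_{k+1}=q_k^2e^{-8u}/3$. We show that w.h.p. at least $q_nN/2$ moves occur in $(t_0,t_n]$.

Call a station *quiet* at time $t$ if no request in $(t,t+w]$ lists it. A fraction $e^{-4w}+o(1)$ of stations are quiet at $t_0$. Either at least half of them have level at least $\lceil c/2\rceil$, or at least half have level at most $\lfloor c/2\rfloor$. We treat the first case. The second is the same with pickups in place of returns.

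Let $S_k$ be the set of stations that are quiet at $t_k$ and have level at least $\lceil c/2\rceil+k$. Suppose that $|S_k|\ge q_kN$. Condition on all request times, on the lists up to time $t_k+w$, and on the randomness of the policy. This determines $S_k$ and leaves the later lists independent and uniform.

Consider the returns in $(t_k+w,t_{k+1}]$ whose options are two distinct stations of $S_k$, listed by no other request in $(t_k+w,t_{k+1}+w]$. Their expected number is at least $(q_k^2e^{-8u}-o(1))N$. Changing one list changes their number by a bounded amount, so w.h.p. there are at least $2q_{k+1}N$ of them.

Their pairs of options are disjoint, and a move touches at most two pairs. If fewer than $q_{k+1}N/2$ moves occur in $(t_k,t_{k+1}]$, then at least $q_{k+1}N$ pairs are untouched. Each of them contributes a station to $S_{k+1}$. Since $\lceil c/2\rceil+n>c$, the set $S_n$ is empty. So some step contains at least $q_nN/2$ moves.

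By induction, $q_n\ge\exp(-10u(2^{n+1}-1))$. The interval $[0,T]$ contains at least $T/(2nu)$ disjoint blocks of length $nu$, and $q_n/(4nu)\ge\exp(-21u2^n)$. ∎

### 5.2 Closed Sets

For the upper bound we will join plans computed on overlapping intervals. We first study the sets that obstruct this.

Let $Z$ be a plan on $[0,L]$ with $o(N)$ moves, all at request times. It may depend arbitrarily on the demand. Give station $i$ a node at times $0$ and $L$, at each request that lists it, and at each move of $Z$ that involves it.

A request with distinct options $i$ and $j$ is an *exit* of $i$ if it is a return assigned to $i$ or a pickup assigned to $j$. It is thus an exit of exactly one of its options. Reassigning it transfers a bike from $i$ to $j$. A *push* is any of the following steps:

- to the next node of the same station, if the level in between is below $c$;
- to the previous node of the same station, if the level in between is above $0$;
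- along an exit, to the other option at the same time.

A node set $A$ is *closed* if no push leaves it. Let $A(t)$ be the set of stations whose last node at or before time $t$ is in $A$, and put
$$b(t)=\min\big(|A(t)|,\,N-|A(t)|\big).$$
A *switch* occurs when a station enters or leaves $A(t)$. If $A$ is closed, a station has level $0$ just before entering and level $c$ just before leaving. Moreover, a request with exactly one option in $A$ is assigned outside $A$ if it is a return, and inside $A$ if it is a pickup.

For another fractional plan $Y$, define
$$\Delta_Y(t)=\sum_{i\in A(t)}\big(Z_i(t)-Y_i(t)\big).$$
The preceding observations show that, for closed $A$,
$$\Delta_Y\text{ increases only at moves of }Z\text{ or }Y,\text{ and by at most the amount moved.} \tag{7}$$
If the total levels of $Z$ and $Y$ differ by $o(N)$, we also have $|\Delta_Y(t)|\le c\,b(t)+o(N)$. For the plan $Y^*$ of Lemma 4, each switch lowers $\Delta_{Y^*}$ by at least $1/6$. Hence, uniformly in $u<v$,
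$$\#\{\text{switches in }(u,v]\}\le6c\,\big(b(u)+b(v)\big)+o(N). \tag{8}$$

**Lemma 6.** *There is $C=C(K)$ with the following property. For every fixed $L>0$, every plan $Z$ as above, and every closed set $A$, which may also depend on the demand, w.h.p. $\min_tb(t)\le Ce^{-L/C}N$.*

*Proof.* All constants depend only on $K$, unless stated otherwise.

**Step 1: two nearby exits.** Call a station *exceptional* if it is involved in a move of $Z$ or is listed twice by one request. There are $o(N)$ such stations. Let $J(i,t)$ be the closed time interval that extends from $t$ to the $(c+2)$-th pickup listing $i$ on each side.

Suppose that $i\in A(t)$ is not exceptional and that $J(i,t)\subset(0,L)$. We claim that $A$ contains two exits of $i$ with times in $J(i,t)$. Consider the maximal period around $t$ during which $i$ is in $A$. If it begins and ends inside $J(i,t)$, the level climbs from $0$ to $c$, so at least $c\ge2$ returns are assigned to $i$. Otherwise the period covers one side of $J(i,t)$, with its $c+2$ pickups. On that side, the pickups assigned to $i$ outnumber the returns assigned to $i$ by at most $c$. This again gives two exits.

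**Step 2: small closed sets grow quickly.** For an integer $j$, let $n_j$ count the stations that are in $A(t)$ for some $t\in[j,j+1]$. We find integers $C_1$ and $k_0$ with the following property. For $k\ge k_0$ and $I=[j-C_1k,\,j+C_1k]\subset(0,L)$, w.h.p.
$$n_j\ge e^{-k}N\quad\Longrightarrow\quad n_{j'}\ge e^{-k/2}N\ \text{ for some }j'\text{ with }|j'-j|\le C_1k. \tag{9}$$

A *walk* starts at a station at some time in $[j,j+1]$. From $(i,t)$ it follows a request that lists $i$ at a time $t'\in J(i,t)$, other than the request just used. It arrives at the other option, at time $t'$. Call a station *good* if all walks from it with at most $4k$ steps avoid the exceptional stations and have all their intervals $J$ inside $I$.

View stations as vertices and requests as edges. Given the request times, the endpoints are i.i.d. uniform. As for any such random graph [18], the empirical law of neighborhoods of fixed radius converges in probability to that of a Poisson tree. In this tree, each station is listed, apart from its parent edge, by independent Poisson processes of returns and pickups, each of rate $2$.

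In the tree, enlarge each $J$ by disregarding the parent edge. At the root, take the union of the intervals $J$ over $t\in[j,j+1]$. The length $\ell$ of the enlarged interval is a sum of $2c+4$ exponential variables of rate $2$, plus $1$ at the root. If it contains $\nu$ child edges, then $\mathbb E[(1+\nu)e^\ell]\le\Lambda$ for a constant $\Lambda$. By independence and Markov's inequality, the probability that the lengths along some walk of at most $4k$ steps sum to more than $C_1k$ is at most
$$(4k+1)\Lambda^{4k+1}e^{-C_1k}\le e^{-k}/4,$$
for $C_1$ large. Since neighborhood sizes are tight, only $o(N)$ stations are within $4k$ steps of an exceptional one. So w.h.p. at most $e^{-k}N/2$ stations are not good.

Let $S_0$ be the set of good stations counted by $n_j$, each marked with a time in $[j,j+1]$ at which it is in $A$. For each station of $S_h$, choose two exits by Step 1 at its marked time. Form $S_{h+1}$ by adding their other options to $S_h$, and mark each new station with the time of such an exit. Goodness allows this for $4k$ rounds.

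The $2|S_h|$ chosen exits are distinct and have both options in $S_{h+1}$. By Lemma 5, either $|S_{h+1}|\ge\frac43|S_h|$ or $|S_{h+1}|>N/(C_0(2C_1k)^3)$. The second alternative must occur, because $(4/3)^{4k}e^{-k}/2>1$ for $k\ge5$. Some unit interval of $I$ then has $n_{j'}\ge N/(C_0(2C_1k)^4)$. This proves (9) for $k_0$ large.

The same conclusion holds for the complement of $A$. Indeed, it becomes closed when pickups are exchanged with returns and $Z_i$ is replaced by $c-Z_i$. This exchange preserves the limiting tree and Lemma 5.

**Step 3: closed sets of intermediate size must switch.** For each $\eta\in(0,1/2]$, we find $\ell(\eta)$ and $\kappa(\eta)\in(0,1]$ such that w.h.p., for all $t\le L-\ell(\eta)$,
$$b(t)\ge\eta N\quad\Longrightarrow\quad\text{at least }\kappa(\eta)N\text{ switches occur in }(t,\,t+\ell(\eta)]. \tag{10}$$

Consider an interval with integer endpoints and length $\ell$, and a fixed set $U$ of stations of density $p\in[\eta,1-\eta]$. Count the pickups with an option in $U$, minus the returns with both options in $U$. Given the times, the mean of this count is $2p(1-p)\ell N+o(N)$, and $2p(1-p)\ge\eta$. For $\ell$ large, Hoeffding's inequality shows that the count is below $\eta\ell N/2$ with probability at most $3^{-N}$. So w.h.p. it is at least $\eta\ell N/2$ for all such sets and intervals.

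Take also $\eta\ell>2(c+2)$. Choose $\kappa$ so that w.h.p. any $\kappa N$ stations are listed by at most $N$ requests in any such interval. This is possible by the Cauchy–Schwarz inequality, since the sum of squared degrees is w.h.p. $O(\ell^2N)$.

Put $\ell(\eta)=\ell+1$. Suppose that (10) fails at $t$, and take $U=A(t)$. Among requests listing no switching station, a return is assigned to $U$ only if both its options are in $U$, and a pickup is assigned to $U$ whenever one option is. During $(\lceil t\rceil,\lceil t\rceil+\ell]$, the total level of $U$ thus falls by at least $\eta\ell N/2-N-o(N)>cN$. This is impossible, which proves (10).

**Step 4: conclusion.** Let $k/k_0$ be a power of two, and let $L\ge4C_1k+C_2$ for a large constant $C_2$. Suppose that $b(t)\ge e^{-k}N$ for all $t$.

Iterate (9) from $j=\lfloor L/2\rfloor$, halving $k$ each time. This gives $j'$ within $2C_1k$ of $j$ such that $n_{j'}\ge e^{-k_0}N$. Now $n_{j'}$ is at most $|A(j')|$ plus the number of switches in $(j',j'+1]$. By (8), one of $|A(j')|$ and $|A(j'+1)|$ is at least $e^{-k_0}N/(14c)$.

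The complement also reaches this size, at a time in the same range. Since $|A(t)|$ has jumps of size $o(N)$, there is a time $t_*$ within $2C_1k+2$ of $L/2$ with $b(t_*)\ge\eta_1N$, where $\eta_1=e^{-k_0}/(15c)$.

By (10) and (8), for every $r\ge\ell(\eta_1)$ with $t_*\pm r\in[0,L]$,
$$\max\big(b(t_*-r),\,b(t_*+r)\big)\ge\eta_2N,\qquad\text{where }\eta_2=\frac{\kappa(\eta_1)}{13c}.$$
Apply (10) on the appropriate side for $r=\ell(\eta_1)+h\,\ell(\eta_2)$, with $h=1,\dots,\lceil7c/\kappa(\eta_2)\rceil$. The resulting intervals are disjoint, and they lie in $[0,L]$ if $C_2$ is large. They contain at least $7cN$ switches, whereas (8) allows only $6cN+o(N)$.

Hence w.h.p. $\min_tb(t)<e^{-k}N$. Taking the largest admissible $k$ proves the lemma for large $L$. Increasing $C$ covers the remaining values. ∎

### 5.3 A Policy with Finite Notice

*Proof of Theorem 3(i).* Let $Y$ and $Y'$ be two plans on $[0,L]$ for our fleet, each with $o(N)$ moves at request times. Among the plans with the same initial placement and the same moves as $Y$, choose $Z$ to minimize
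$$D=\sum_i\big(Z_i(L)-Y'_i(L)\big)_+ .$$
At time $L$, exactly $D$ moves turn $Z(L)$ into $Y'(L)$.

Let $A$ be the set of nodes reachable by pushes from the nodes $(i,L)$ with $Z_i(L)>Y'_i(L)$. It is closed. It contains no node $(j,L)$ with $Z_j(L)<Y'_j(L)$, since pushing one bike along a shortest path to that node would reduce $D$. Therefore $\Delta_{Y'}(L)=D$. By (7), for every $t$,
$$D\le\Delta_{Y'}(t)+o(N)\le c\,b(t)+o(N).$$
Lemma 6 gives $D\le cCe^{-L/C}N+o(N)$.

Now put $L=w/2$. For $j\ge0$, let $Y^j$ be an optimal plan on $[(j-1)L,(j+1)L]\cap[0,\infty)$, selected by a fixed rule. By Theorem 1, it has $o(N)$ moves. The policy keeps the system in state $Y^j(jL)$ at each time $jL$.

At that time it knows the requests up to $(j+2)L$, so it can compute $Y^{j+1}$. On $[jL,(j+1)L]$ it applies the construction above with $Y=Y^j$ and $Y'=Y^{j+1}$. It follows $Z$, and then makes $D$ moves to reach $Y^{j+1}((j+1)L)$. On $[0,T]$ it makes at most $(T/L)\,cCe^{-L/C}N+o(N)$ moves. This proves (i) after enlarging $C$. ∎

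## 6. Conclusion and Future Work

We have determined how far the redistribution rate of a large homogeneous system can be reduced by choices and advance knowledge. The table lists the main cases, each for an optimal fleet size.

| Options (pickup, return) | Capacity | Information | Optimal moves per trip |
|---|---|---|---|
| $(1,1)$ | $K\ge3$ | full | $1/(K-1)$ |
| $(1,2)$ | $K\to\infty$ | full | $\sim2^{1-K}$ |
| $(2,2)$ | $K=3$ | full | $1/8$ |
| $(2,2)$ | $K\ge4$ | full | $0$ |
| $(3,3)$ | $K\ge3$ | full | $0$ |

With notice $w$, two options at both ends, fixed $K\ge4$ and $s_N\to K/2+1/\mu$, the optimal rate is $e^{-\Theta(w)}$ as $w\to\infty$. The two bounds in Theorem 3 do not match in their dependence on $K$. We do not know whether $(w+1)2^{K/2}$ is the correct order of the exponent in both parameters.

Our proofs use options drawn uniformly over the whole system, and announcements of pickups and returns that are always honored. Extending the formula to choices among neighboring stations, or to uncertain return times, remains open.

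## References

[1] C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. arXiv:1201.1178.

[2] C. Fricker and N. Servel. Two-choice regulation in heterogeneous closed networks. arXiv:1405.5997.

[3] S. Tao and J. Pender. The impact of smartphone apps on bike sharing systems. arXiv:2004.10008.

[4] C. Bourdais and C. Fricker. A stochastic model for car-sharing systems. arXiv:1504.03844.

[5] Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. *SIAM J. Comput.* 29, 1999.

[6] J. Cain, P. Sanders and N. Wormald. The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation. *SODA*, 2007.

[7] D. Fernholz and V. Ramachandran. The $k$-orientability thresholds for $G_{n,p}$. *SODA*, 2007.

[8] M. Lelarge. A new approach to the orientation of random hypergraphs. arXiv:1201.5335.

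[9] J. Spencer, M. Sudan and K. Xu. Queuing with future information. *Ann. Appl. Probab.* 24, 2014.

[10] D. Freund, S. Martin and J. Zhao. Two-sided flexibility in platforms. Preprint, 2024.

[11] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study* 13, 1980.

[12] M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41, 2013.

[13] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174, 2019.

[14] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4, 2021.

[15] J. Barbier, C. L. Chan and N. Macris. Concentration of multi-overlaps for random dilute ferromagnetic spin models. *J. Stat. Phys.* 180, 2020.

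[16] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
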